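# The total signal in high valued observations when the rest are not reported

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_i\sim N(\mu_i,1)$, $i=1,\dots,n$, be independent, and suppose that the values falling in a window $(C-W,C]$ are not reported. We ask how well $S_C=\sum\mu_i\mathbb I(Y_i>C)$ can be estimated from what remains. For unrestricted means and known $n$, we find the exact asymptotic minimax mean squared error whenever $W\sqrt{\log n}\to\infty$. It is $\frac{2}{3\pi}\varphi(0)\,n(\log n)^{3/2}$ if only the selected values are reported. It is $\frac C2\varphi(0)\,n\log n$ if those with $|Y_i|>C$ are reported, for fixed $C>0$. To first order, the risk is a cubic in $W$ up to $W=\frac4\pi\sqrt{\log n}$ and is constant afterwards. The formula extends to vectors with at most $s$ nonzero means, provided $0\le 2C\le W$, $C=O(\sqrt{\log s})$, and $n\varphi(C)/s$ satisfies a growth condition. An explicit kernel estimator attains it.

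**Keywords:** Empirical Bayes; Minimax risk; Publication bias; Sparse vector.

## 1 Introduction

In many problems the quantity of interest depends on both the unknown parameters and the sample. Robbins and Zhang (1988) and Zhang (2005) study sums of this kind. A basic example is the total signal in the items that pass a screening test. With independent $Y_i\sim N(\mu_i,1)$, it is

$$S_C=\sum_{i=1}^n\mu_i\,\mathbb I(Y_i>C).\tag{1.1}$$

The sum of the selected $Y_i$ overestimates $S_C$ on average by $\Lambda=\sum_i\varphi(C-\mu_i)$, where $\varphi$ is the standard normal density. Thus the correction is $n$ times the average marginal density at the threshold.

Greenshtein, Park and Ritov (2008) estimate this density with a Gaussian kernel. Under conditions on the tail of the density, they give the error bound $O_p(C[n\varphi(C)]^{3/5})$. In simulations, at moderately high thresholds, their estimator does better than a sum of conditional maximum likelihood estimators. However, the two methods do not use the same data. The conditional method needs only the selected values, while the kernel also needs the values that just missed the threshold.

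This raises the question of what the unselected values are worth. Often they are unavailable: a screening program keeps the scores of those who passed, or a literature keeps its significant $z$-scores. We therefore assume that

$$Y_i\ \text{ is marked as missing whenever }\ C-W<Y_i\le C .$$

The case $W=\infty$ is *one-sided reporting*, and $W=2C$ is *two-sided reporting*. Let $\Theta_s$ be the set of vectors in $\mathbb R^n$ with at most $s$ nonzero coordinates. We study

$$R=\inf_{\tilde S}\ \sup_{\mu\in\Theta_s}E_\mu(\tilde S-S_C)^2,$$

where $\tilde S$ ranges over functions of the reported data, and $n,s,C,W$ are known.

The answer involves two quantities. The first is $\lambda=s\varphi(0)+(n-s)\varphi(C)$, the largest value of $\Lambda$ on $\Theta_s$. The second is

$$v(T,W)=\frac14\int_0^W\Big(T^2-\frac{\pi^2r^2}{16}\Big)_+dr=
\begin{cases}\dfrac{T^2W}{4}-\dfrac{\pi^2W^3}{192},&W\le 4T/\pi,\\[2mm]
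\dfrac{2T^3}{3\pi},&W\ge4T/\pi.\end{cases}\tag{1.2}$$

Our main result is that

$$R=(1+o(1))\,\lambda\,v\big(\sqrt{\log s},\,W\big).$$

For $s=n$, this holds for every $C$ as soon as $W\sqrt{\log n}\to\infty$. For $s<n$ we also need conditions (2.9) and (2.10) below. They cover both reporting rules when $C=\sqrt{2\alpha\log n}$ and $s=\lceil n^\beta\rceil$, with $0<\alpha<1$ and $1-\alpha\le\beta\le1$.

The closest earlier result is that of Chen, Lei, Sudijono, Sun and Xie (2025), who use all the observations. With a sinc kernel and a bounded second moment of the means, they estimate $ES_C$ with squared error of order $n\sqrt{\log n}$, and they show that this rate is minimax. See also Kim (2014) on normal mixture densities. For unrestricted means and fixed $C>0$, the power of the logarithm thus rises from $1/2$ to $1$ under two-sided reporting, and to $3/2$ under one-sided reporting. Inference from truncated data is studied by Andrews and Kasy (2019), Chen, Guan, van Zwet and Ignatiadis (2025), and Greenshtein and Ritov (2026). We know of no earlier minimax rate or constant for (1.1) with such data.

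The function $v$ has appeared in other settings. Its value at $W=\infty$ is the leading term of the causal filtering error of Yovits and Jackson (1955), for the spectral density $e^{T^2-\omega^2}$ in white noise. It is also the $W$-derivative of the leading term of $-\log D(W/2,T^2)$, where $D$ is the finite-temperature sine kernel determinant analyzed by Xu (2024). Xu found the transition at $W=4T/\pi$ for that determinant. Our constructions borrow the functions (2.5) from Riemann–Hilbert analysis (Deift, Its and Zhou, 1997), and the functions (3.2) from scattering theory for Dirac and Krein systems (see Denisov, 2006). The proofs use no results from these works.

Section 2 constructs the estimator and states the minimax theorem. Section 3 proves the lower bound. Section 4 treats the local false discovery rate at the threshold.

## 2 Estimation

We center the observations at $C$, so that the reported region is $\mathcal R_W=\mathbb R\setminus(-W,0]$. We write $\mathcal Fg(\omega)=\int g(x)e^{i\omega x}dx$, and $\|\cdot\|$ for the $L^2$ norm. The letter $c$ denotes positive constants, which are absolute in Lemma 2 and Theorem 1. By (1.2), $v$ is nondecreasing in each argument, and

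$$v(aT,aW)=a^3v(T,W),\qquad \frac{T^2w}{6}\le v(T,W)\le\frac{T^2w}{4},\quad w=\min(W,4T/\pi).$$

Let $K\in L^2$ be real and vanish outside $\mathcal R_W$. At $\mu_i=C+\theta$, the bias of $K(Y_i-C)$ as an estimator of $\varphi(C-\mu_i)$ is

$$e(\theta)=\int K(x)\varphi(x-\theta)\,dx-\varphi(\theta).$$

We consider the estimators

$$\hat\Lambda=\sum_{i=1}^nK(Y_i-C)-n\,e(-C),\qquad \hat S_C=\sum_{i=1}^nY_i\,\mathbb I(Y_i>C)-\hat\Lambda.\tag{2.1}$$

They depend only on the reported data. The term $n\,e(-C)$ removes the bias due to the zero means. By Fourier inversion,

$$\sup_\theta|e(\theta)|\le\frac1{2\pi}\int|1-\mathcal FK(\omega)|\,e^{-\omega^2/2}\,d\omega.\tag{2.2}$$

We therefore need a kernel of small norm that vanishes on the window and whose transform is very close to 1 at low frequencies. The following lemma will control the norm.

**Lemma 1.** *Let $H$ be analytic in the upper half plane and continuous on its closure, with $H(-\omega)=\overline{H(\omega)}$ for real $\omega$. Suppose that $H(\omega)=1-i\kappa/\omega+O(|\omega|^{-2})$ as $|\omega|\to\infty$ there, with $\kappa$ real. Then*

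$$\frac1{2\pi}\int\operatorname{Re}(1-H)\,d\omega=\frac\kappa2 .$$

*If also $|H|\le1$ on the real line, then $1-H$ is the transform of a real function supported on $[0,\infty)$ with squared norm at most $\kappa$.*

**Proof.** The identity follows from Cauchy's theorem on a large half disc. The function $1-H$ is in the Hardy space $H^2$, so the Paley–Wiener theorem gives the support. Finally, $|H|\le1$ implies $|1-H|^2\le2\operatorname{Re}(1-H)$, and we apply Plancherel's identity. □

We now construct the kernel. Fix $U\ge1$, and put $w=\min(W,4U/\pi)$ and $b(r)=(U^2-\pi^2r^2/16)^{1/2}$ for $0\le r\le w$. The formula for the area of a quarter ellipse gives

$$q(\omega):=\int_0^w\big(b(r)^2-\omega^2\big)_+^{1/2}dr\le(U^2-\omega^2)_+,\quad\text{with equality if }|\omega|\ge b(w).\tag{2.3}$$

Let $\gamma_b(\omega)=(\omega^2-b^2)^{1/2}$ be the branch that is analytic in the upper half plane and asymptotic to $\omega$. On $(-b,b)$ it equals $i(b^2-\omega^2)^{1/2}$. Define

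$$\Psi(\omega)=\exp\Big\{\frac i2\int_0^w\big(\gamma_{b(r)}(\omega)-\omega\big)\,dr\Big\}.\tag{2.4}$$

With $b_0=b(w)$ and the principal fourth root, let

$$\zeta=\Big(\frac{\omega-b_0}{\omega+b_0}\Big)^{1/4},\qquad\rho_1=\frac{\zeta+\zeta^{-1}}2,\qquad\rho_2=\frac{\zeta-\zeta^{-1}}{2i}.\tag{2.5}$$

On the real line we take boundary values from above. The kernel is defined by

$$\mathcal FK=1-\Psi\rho_1+e^{-iw\omega}\,\overline{\Psi\rho_2}.\tag{2.6}$$

If $W\ge4U/\pi$, then $b_0=0$ and (2.6) reduces to $\mathcal FK=1-\Psi$.

**Lemma 2.** *The kernel (2.6) is real and vanishes almost everywhere outside $\mathcal R_W$. Moreover,*

$$\|K\|\le\sqrt{v(U,W)}+c\sqrt U,\qquad\sup_\theta|e(\theta)|\le c\,Ue^{-U^2/2}.$$

**Proof.** Each of $\Psi,\rho_1,\rho_2$ takes conjugate values at $\pm\omega$, so $K$ is real. We have

$$\Psi(\omega)=1-i\,v(U,W)/\omega+O(|\omega|^{-2}),$$

and $|\Psi|=e^{-q/2}\le1$ on the real line. Thus Lemma 1 applies to $\Psi$.

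The functions $\rho_1-1$ and $\rho_2$ are $O(|\omega|^{-1})$ at infinity, and their only singularities are of order $|\omega\mp b_0|^{-1/4}$. Hence they are in $H^2$. By scaling, their squared norms are constant multiples of $b_0\le U$. Write

$$\mathcal FK=(1-\Psi)+\Psi(1-\rho_1)+e^{-iw\omega}\overline{\Psi\rho_2}.$$

The first two terms are transforms of functions supported on $[0,\infty)$. The third is the transform of a function supported on $(-\infty,-w]$, and it is zero unless $w=W$. This proves the claim about the support. The triangle inequality gives the bound on $\|K\|$.

For $|\omega|<b_0$ we have $\Psi=e^{-q/2}e^{-iw\omega/2}$, so that $e^{-iw\omega}\overline\Psi=\Psi$. On the same interval $i\bar\zeta=\zeta$, so that $\bar\rho_2=\rho_1$. Therefore $1-\mathcal FK=0$ there. For $|\omega|>b_0$, (2.3) gives

$$|1-\mathcal FK|\,e^{-\omega^2/2}\le\big(1+|\rho_1-1|+|\rho_2|\big)\,e^{-\max(U^2,\omega^2)/2}.$$

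The bias bound follows from (2.2) and the Cauchy–Schwarz inequality. □

From now on, the estimators (2.1) use the kernel (2.6) with $U^2=\log(s\log s)$.

**Theorem 1.** *If $3\le s\le n$ and $0\le2C\le W\le\infty$, then*

$$\sup_{\mu\in\Theta_s}\big\{E_\mu(\hat S_C-S_C)^2\big\}^{1/2}\le\sqrt{\lambda\,v(U,W)}+c\sqrt{\lambda(U+C)}.\tag{2.7}$$

*The same bound holds for $\hat\Lambda-\Lambda$.*

**Proof.** Let $B=\sum(Y_i-\mu_i)\mathbb I(Y_i>C)$. Then $E_\mu B=\Lambda$ and $\hat S_C-S_C=B-\hat\Lambda$.

The bias of $\hat\Lambda$ is $\sum_i\{e(\mu_i-C)-e(-C)\}$, and at most $s$ of these terms are nonzero. By Lemma 2, its absolute value is at most $c\,sUe^{-U^2/2}\le c\sqrt s\le c\sqrt\lambda$.

Since $W\ge2C$, a reported value $y$ satisfies $|y|\ge C$. Hence $\sum_i\varphi(y-\mu_i)\le\lambda$ on the reported region, and $\operatorname{var}\hat\Lambda\le\lambda\|K\|^2$.

Finally, a term of $B$ has second moment at most 1. If $\mu_i=0$, its second moment is $\int_C^\infty z^2\varphi(z)\,dz\le(C+2)\varphi(C)$. Thus $\operatorname{var}B\le(C+3)\lambda$. The triangle inequality and Lemma 2 complete the proof. □

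**Remark 1.** When $s=n$, no condition on $C$ is needed. Subtracting $C$ from all the means and observations changes $S_C$ by $C\sum\mathbb I(Y_i>C)$, which is observed. This reduces the problem to $C=0$, with the same $\lambda=n\varphi(0)$. In this case the term $n\,e(-C)$ may also be dropped, and $n$ may be replaced in $U$ by any upper bound $\bar n$ with $\log\bar n\sim\log n$. So the estimator does not need the exact number of unreported items.

**Remark 2.** For fixed $C$ and $\mu=0$, the sum of the positive parts of the conditional maximum likelihood estimators has an error of order $n$. Indeed, it is a sum of $n$ i.i.d. nonnegative terms with positive mean, while $S_C=0$. Using the same selected values, $\hat S_C$ has error $O_p(\sqrt n\,(\log n)^{3/4})$ uniformly in $\mu$. The failure of the conditional method is therefore not due to a lack of data.

### 2.1 The asymptotic minimax risk

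We consider a triangular array in which $s\to\infty$, and $n$, $C$ and $W$ may vary with $s$. Put

$$T=\sqrt{\log s},\qquad N=T\min(W,4T/\pi),\qquad v=v(T,W)\asymp NT.$$

We assume that, for some fixed $A\ge0$,

$$N\to\infty,\tag{2.8}$$

$$0\le2C\le W,\qquad C=O(T),\tag{2.9}$$

$$n\varphi(C)\le sN^A.\tag{2.10}$$

Condition (2.8) is equivalent to $W\sqrt{\log s}\to\infty$. When $W$ is bounded away from zero, (2.10) allows the zero means to outweigh the signals at the threshold by any fixed power of $\log s$.

**Theorem 2.** *Under (2.8)–(2.10),*

$$R=(1+o(1))\,\lambda\,v\big(\sqrt{\log s},\,W\big),$$

*and $\hat S_C$ is asymptotically minimax. If $s=n$, condition (2.8) alone suffices.*

**Proof.** We have $v(U,W)\le(U/T)^3v=(1+o(1))v$, and $U+C=O(T)=o(v)$. Hence Theorem 1 gives the upper bound. The lower bound is proved in Section 3. The last assertion follows from Remark 1. □

Substituting in (1.2) gives the following cases.

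**Corollary.** *(i) Let $s=n$. Under one-sided reporting, for any $C$,*

$$R\sim\frac{2}{3\pi\sqrt{2\pi}}\;n(\log n)^{3/2}.$$

*(ii) Let $s=n$. Under two-sided reporting, for fixed $C>0$,*

$$R\sim\frac{C}{2\sqrt{2\pi}}\;n\log n.$$

*(iii) Let $C=\sqrt{2\alpha\log n}$ and $s=\lceil n^\beta\rceil$, where $0<\alpha<1$ and $1-\alpha\le\beta\le1$ are fixed. Under two-sided reporting,*

$$\frac{R}{\lambda(\log n)^{3/2}}\to
\begin{cases}\sqrt{2\alpha}\,\Big(\dfrac\beta2-\dfrac{\pi^2\alpha}{12}\Big),&\alpha\le2\beta/\pi^2,\\[2mm]
\dfrac{2\beta^{3/2}}{3\pi},&\alpha\ge2\beta/\pi^2.\end{cases}$$

*Under one-sided reporting the limit is $2\beta^{3/2}/(3\pi)$ for every such $\alpha$.*

Thus, in case (iii), the significant negative values help in estimating the total signal of the significant positive ones, to first order, exactly when $\alpha<2\beta/\pi^2$.

**Remark 3.** We do not determine the minimax risk when $W\sqrt{\log s}$ is bounded, when (2.10) fails, or when the means are required to be nonnegative. In these cases (2.7) remains an upper bound, under the conditions of Theorem 1.

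## 3 The lower bound

Replacing $W$ by $\min(W,4T/\pi)$ can only add data, and it changes neither $v$ nor $N$. We therefore assume that $W\le4T/\pi$, so that $N=TW$. The condition $W\ge2C$ is not used in this section. Fix $0<\eta\le1/10$ and put $a=1-5\eta$. Constants may now depend on $\eta$, on $A$, and on the bound for $C/T$.

We look for a perturbation of the mixing distribution that changes the marginal density appreciably at $C$ but is hard to detect from the reported values. The first step is a band-limited function with this property.

**Lemma 3.** *Let $T_1=(1-4\eta)T$. There are a number $\kappa$ with $(1-\eta)a^3v\le\kappa\le v$, and a real function $g$ whose transform vanishes for $|\omega|>T_1$, such that*

$$|\mathcal Fg(\omega)|\le T^ce^{(T_1^2-\omega^2)/2},\qquad g(0)=(1+o(1))\kappa,\qquad\int_{\mathcal R_{aW}}g^2\le(1+o(1))\kappa.\tag{3.1}$$

**Proof.** Let $J=\lceil2/\eta\rceil$ and $r=aW/J$. For $j=1,\dots,J$, let $b_j=(a^2T^2-\pi^2j^2r^2/16)^{1/2}$ and $\gamma_j=\gamma_{b_j}$. Put $\kappa=\frac r4\sum b_j^2$. This is a Riemann sum for $v(aT,aW)=a^3v$ with a decreasing integrand, so

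$$0\le a^3v-\kappa\le ra^2T^2/4\le\eta a^3v .$$

Define $\Pi=\prod_{j\le J}\Pi_j$, where

$$\begin{aligned}\Pi_j(\omega)&=e^{ir\omega/2}\Big\{\cos\frac{r\gamma_j}2-\frac{i\omega}{\gamma_j}\sin\frac{r\gamma_j}2\Big\}\\
&=\frac12\Big(1+\frac\omega{\gamma_j}\Big)e^{ir(\omega-\gamma_j)/2}+\frac12\Big(1-\frac\omega{\gamma_j}\Big)e^{ir(\omega+\gamma_j)/2}.\end{aligned}\tag{3.2}$$

The expression in braces is even in $\gamma_j$, so it is an entire function of $\omega$, of exponential type at most $r/2$. On the real line, $\Pi_j(-\omega)=\overline{\Pi_j(\omega)}$ and

$$|\Pi_j|^2=1+b_j^2\,\frac{\sin^2(r\gamma_j/2)}{\gamma_j^2}\ge1.\tag{3.3}$$

In the open upper half plane, $\operatorname{Im}\gamma_j>0$ and $|\gamma_j-\omega|<|\gamma_j+\omega|$. The second line of (3.2) therefore shows that $\Pi$ has no zeros there. It also shows that $\Pi=1+i\kappa/\omega+O(|\omega|^{-2})$ in the closed upper half plane.

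Define $g_0$ by

$$\mathcal Fg_0=(\overline\Pi-1)+(1-1/\Pi)=\frac{|\Pi|^2-1}{\Pi}.$$

This transform is integrable. Applying Lemma 1 to $\Pi$ and to $1/\Pi$ gives $g_0(0)=\kappa$.

The entire function $e^{-iaW\omega/2}(\Pi-1)$ is square integrable on the real line and has exponential type at most $aW/2$. By the Paley–Wiener theorem, $\overline\Pi-1$ is the transform of a function supported on $[-aW,0]$. Hence, on $\mathcal R_{aW}$, $g_0$ agrees almost everywhere with the function whose transform is $1-1/\Pi$. Lemma 1 gives $\int_{\mathcal R_{aW}}g_0^2\le\kappa$.

Let $\mathcal Fg=\mathcal Fg_0\cdot\mathbb I(|\omega|\le T_1)$. For $|\omega|>T_1$, (3.3) gives $|\mathcal Fg_0|\le cT^2/\omega^2$. Thus both $|g(0)-g_0(0)|$ and $\|g-g_0\|^2$ are $O(T)=o(\kappa)$. This proves the last two claims in (3.1).

For the first claim, (3.3) gives

$$|\Pi_j|^2\le(1+T^2r^2)\exp\{r(b_j^2-\omega^2)_+^{1/2}\}.$$

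We bound the sum of the exponents by the corresponding integral, and use (2.3) with $U=aT$. This yields

$$|\mathcal Fg_0|^2\le|\Pi|^2\le T^c\exp\{(a^2T^2-\omega^2)_+\}.$$

Since $aT<T_1$, the first claim follows. □

Next we localize $g$ and make its integral zero. The zero integral is needed because the number of missing values is observed. Put $\delta=1/(T\sqrt N)$.

**Lemma 4.** *For large $s$ there is a real $\Delta\in L^1$ with $\int\Delta=0$ and $\int|\Delta|\le2s^{1/2-\eta}$, such that $h=\varphi*\Delta$ satisfies:*

*(a) $h(0)=(1+o(1))\kappa$;*

*(b) $\int_0^\delta h^2\le(1+o(1))\kappa$;*

*(c) $\int_{\mathcal R_W\setminus[0,\delta]}(1+x^2)\,h^2\,dx\le c\,\kappa N^{-A-1}$;*

*(d) $\big(\int_{-W}^0h\big)^2=o(\kappa/T)$.*

**Proof.** Fix an integer $k\ge2A+3$ and let $\tau=\eta T/k$. With $\operatorname{sinc}z=\sin z/z$, define

$$p(x)=\Big\{\operatorname{sinc}(\tau x)\,\operatorname{sinc}\big(\tau\sqrt{x(x+aW)}\big)\Big\}^k,\qquad u=gp.$$

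The function $p$ is entire, of exponential type at most $2\eta T$, and $p(0)=1$. On $\mathcal R_{aW}$ we have $|p|\le1$.

For $x>\delta$, the square of the second factor in braces is at most $1/(\tau^2\delta aW)\le cN^{-1/2}$. For $x\le-aW$, the square of the first factor is at most $cN^{-2}$. Consequently,

$$p(x)^2\le cN^{-A-1}\operatorname{sinc}^2(\tau x)\qquad\text{on }\mathcal R_{aW}\setminus[0,\delta].\tag{3.4}$$

We first show that $u$ is a Gaussian convolution. On $[-aW,0]$ the second factor is at most $e^{\tau W/2}$, and $e^{k\tau W/2}\le s^{2\eta/\pi}$. Hence $\|(1+|x|)p\|\le c\,s^{2\eta/\pi}$. The functions $\mathcal Fp$ and $(\mathcal Fp)'$ are supported on $[-2\eta T,2\eta T]$, so their $L^1$ norms are at most $c\sqrt T\,s^{2\eta/\pi}$.

Now $\mathcal Fu=(2\pi)^{-1}\mathcal Fg*\mathcal Fp$ vanishes for $|\omega|>T_2:=(1-2\eta)T$. If $|\omega'|\le T_1$ and $|\omega-\omega'|\le2\eta T$, then $T_1^2-\omega'^2\le T_2^2-\omega^2$. So (3.1) gives

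$$|\mathcal Fu|+|(\mathcal Fu)'|\le T^cs^{2\eta/\pi}e^{(T_2^2-\omega^2)/2}.$$

Define $\Delta_0$ by $\mathcal F\Delta_0=e^{\omega^2/2}\mathcal Fu$. Then $u=\varphi*\Delta_0$, and for large $s$,

$$\int|\Delta_0|\le c\big(\|\mathcal F\Delta_0\|+\|(\mathcal F\Delta_0)'\|\big)\le T^cs^{(1-2\eta)^2/2+2\eta/\pi}\le s^{1/2-\eta}.$$

Let $d=W-aW=5\eta W$, and let $u^\circ(x)=d^{-1}\int_0^du(x+t)\,dt$. Define $\Delta_0^\circ$ in the same way, and put $\Delta=\Delta_0-\Delta_0^\circ$. Then $\int\Delta=0$, $\int|\Delta|\le2s^{1/2-\eta}$, and $h=u-u^\circ$.

For $x\in\mathcal R_W$, the interval $[x,x+d]$ lies in $\mathcal R_{aW}$. The Cauchy–Schwarz inequality therefore gives $u^\circ(x)^2\le c\kappa/d$ for such $x$, and also for $x=0$. Since $\kappa d\asymp N^2\to\infty$ and $\delta/d\asymp N^{-3/2}\to0$, claims (a) and (b) follow from (3.1).

For $x\in\mathcal R_W\setminus[0,\delta]$ and $0\le t\le d$, we have $x+t\in\mathcal R_{aW}\setminus[0,\delta]$ and $|x+t|\ge|x|/2$. By Jensen's inequality, the integral in (c) is at most

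$$c\int_{\mathcal R_{aW}\setminus[0,\delta]}(1+x^2)\,p^2g^2\,dx.$$

For $\tau\ge1$ we have $(1+x^2)\operatorname{sinc}^2(\tau x)\le2$. So (c) follows from (3.1) and (3.4).

Finally, $\int h=0$ implies $|\int_{-W}^0h|\le\int_{\mathcal R_W}|h|\le2\int_{\mathcal R_{aW}}|gp|$. By (3.4),

$$\int_{\mathcal R_{aW}}p^2\le\delta+cN^{-A-1}/\tau=o(1/T).$$

The Cauchy–Schwarz inequality gives (d). □

**Proof of the lower bound in Theorem 2.** Let $\epsilon=(1-\eta)s/n$. Let $G_0$ be the mixture of the following distributions:

- a point mass at $0$, with weight $1-\epsilon$;
- a point mass at $C$, with weight $\epsilon(1-\eta)$;
- a standard Cauchy distribution centered at $C$, with weight $\epsilon\eta/2$;
- the density proportional to $|\Delta(\cdot-C)|$, with weight $\epsilon\eta/2$.

Fix $M>0$. For $|t|\le M$, define

$$G_t(d\mu)=G_0(d\mu)+\frac tn\sqrt{\frac\lambda\kappa}\;\Delta(\mu-C)\,d\mu.$$

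By (2.10), $\lambda\le2sN^A$. Also $N=O(\log s)$, so Lemma 4 gives $\sqrt{\lambda/\kappa}\int|\Delta|=o(s)$. Hence, for large $s$, $G_t$ is a probability distribution and $dG_t/dG_0=1+o(1)$ uniformly.

Under $P_t$, let the $\mu_i$ be i.i.d. from $G_t$. Let $m_t$ be $n$ times the density of $Y_i-C$. Then

$$m_t=m_0+t\sqrt{\lambda/\kappa}\;h=(1+o(1))\,m_0,$$

and

$$m_0(x)\ge(n-s)\varphi(C+x)+(1-\eta)^2s\varphi(x)+\frac{cs}{1+x^2}.$$

Since $C\delta\to0$ and $\lambda\le2sN^A$, we obtain

$$m_0(x)\ge\begin{cases}(1-o(1))(1-\eta)^2\lambda,&0\le x\le\delta,\\ c\lambda,&-1/T\le x\le0,\\ c\lambda N^{-A}/(1+x^2),&\text{all }x.\end{cases}$$

For large $s$ we have $W\ge1/T$, so $\int_{-W}^0m_0\ge c\lambda/T$. By Lemma 4(b)–(d), the Fisher information for $t$ in the reported data, including the missing marks, satisfies

$$I(t)=\frac\lambda\kappa\Bigg\{\int_{\mathcal R_W}\frac{h^2}{m_t}+\frac{\big(\int_{-W}^0h\big)^2}{\int_{-W}^0m_t}\Bigg\}\le\frac1{(1-\eta)^2}+o(1),\tag{3.5}$$

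uniformly in $|t|\le M$.

Let $B$ be as in the proof of Theorem 1. Then $\psi(t):=E_tB=m_t(0)$ is affine in $t$. By Lemma 4(a), its slope is $\psi'=(1+o(1))\sqrt{\lambda\kappa}$. The moment bounds in the proof of Theorem 1 give

$$\operatorname{var}_tB\le c\lambda(1+C)=o(\lambda\kappa).$$

The number of nonzero means is stochastically at most $\mathrm{Bin}(n,\epsilon)$. By Chebyshev's inequality, $P_t(\mu\notin\Theta_s)\le1/(\eta^2s)$.

Let $\tilde S$ be any estimator, with maximal risk $\tilde R$ on $\Theta_s$. The statistic $\sum Y_i\mathbb I(Y_i>C)-\tilde S$ estimates $B$ with the same risk. Let $\tilde\psi$ be its projection onto $[\psi(-M),\psi(M)]$. Projection does not increase the distance to $\psi(t)$, and it bounds that distance by $2M\psi'$. Splitting on the event $\mu\in\Theta_s$, we get

$$\{E_t(\tilde\psi-\psi(t))^2\}^{1/2}\le\sqrt{\tilde R}+\sqrt{\operatorname{var}_tB}+\frac{2M\psi'}{\eta\sqrt s}=\sqrt{\tilde R}+o(\sqrt{\lambda\kappa}).\tag{3.6}$$

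Give $t$ the prior density $M^{-1}\cos^2(\pi t/2M)$ on $[-M,M]$, whose Fisher information is $\pi^2/M^2$. By the van Trees inequality (Gill and Levit, 1995), the average of $E_t(\tilde\psi-\psi(t))^2$ under this prior is at least

$$\frac{\psi'^2}{\sup_tI(t)+\pi^2/M^2}.$$

Together with (3.5), (3.6) and Lemma 3, this gives

$$\liminf\frac R{\lambda v}\ge\frac{(1-\eta)(1-5\eta)^3}{(1-\eta)^{-2}+\pi^2/M^2}.$$

Letting $M\to\infty$ and $\eta\to0$ completes the proof. □

## 4 The local false discovery rate at the threshold

Let $n_0$ be the number of zero means. The compound version of the local false discovery rate of Efron, Tibshirani, Storey and Tusher (2001), evaluated at the threshold, is

$$\mathrm{fdr}(C)=\frac{n_0\,\varphi(C)}{\Lambda}.$$

It describes how likely a barely selected item is to be null. Greenshtein, Park and Ritov (2008) estimate the local false discovery rate from the full sample. With the reported values only, we may use $\widehat{\mathrm{fdr}}(C)=n\varphi(C)/\hat\Lambda$.

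**Theorem 3.** *Under (2.8)–(2.10), the minimax mean squared error for estimating $\Lambda$ over $\Theta_s$ is $(1+o(1))\lambda v$, and $\hat\Lambda$ is asymptotically minimax. If also $s=o(n)$ and $s=O(n\varphi(C))$, then, uniformly over $\Theta_s$,*

$$\frac{\widehat{\mathrm{fdr}}(C)}{\mathrm{fdr}(C)}=1+O_p\Big(\sqrt{v/\lambda}\Big)+O(s/n)=1+o_p(1).$$

**Proof.** Theorem 1 gives the upper bound. For the lower bound, note that $E_t\Lambda=\psi(t)$ and $\operatorname{var}_t\Lambda\le\varphi(0)\psi(t)=O(\lambda)$. So the argument of Section 3 applies with $\Lambda$ in place of $B$.

Under the additional conditions, $\Lambda\ge(n-s)\varphi(C)\ge c\lambda$, and hence $\hat\Lambda/\Lambda=1+O_p(\sqrt{v/\lambda})$. Finally, $n/n_0=1+O(s/n)$ and $v/\lambda=O(T^3/s)\to0$. □
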